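# Asymptotically Optimal Basis Functions for Max-Min-Max Powered Descent Guidance

Claude

*Autonomous unpublished manuscript*

We determine how much fuel is lost when the control in minimum fuel powered descent is expanded in $M$ basis functions chosen before flight. The model is three-dimensional, with variable mass, a given time of flight, and exact thrust bounds imposed at all times. The results are asymptotic in $M$. They concern compact sets of instances whose optimal thrust is max-min-max, turns during the descent, and keeps the vehicle clear of the glide slope. Our main result is that every basis is matched, on all these instances at once and up to $o(M^{-2})$, by a zero-order hold on a nonuniform mesh supplemented with $o(M)$ polynomials. At most $(1+\varepsilon)M$ functions are needed, for any fixed $\varepsilon>0$. Consequently, the least worst-case loss on such a set with nonempty interior has order $M^{-2}$, and we identify the constant for product families of instances. We also find the leading term of the loss for Chebyshev polynomials. It is at least $8/3$ times that of a supplemented hold of the same dimension.

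## Nomenclature

| | | |
|---|---|---|
| $A$, $D$ | = | throttle loss and steering loss |
| $B_\Pi$ | = | blur of a step averaged on the mesh $\Pi$ |
| $E_\Pi$ | = | fuel loss assigned to $\Pi$ |
| $H_s$ | = | unit step at time $s$ |
| $h$, $K$ | = | $1/M$ and $\lceil M^{4/5}\rceil$ |
| $L_\chi$ | = | weighted distance of $\chi$ from a unit step |
| $M$ | = | number of basis functions |
| $\mathcal P_K$ | = | polynomials of degree less than $K$ |
| $p$, $q$, $n$ | = | primer vector, its length, and its direction |
| $S$, $s_1$, $s_2$ | = | switching function and switching times |
| $u$, $\sigma$ | = | control acceleration and its slack variable |
| $V$ | = | span of the basis functions |
| $Z_\Pi$ | = | supplemented hold on $\Pi$ |
| $\Delta_V$ | = | fuel lost by restricting the control to $V$ |
| $\kappa_1$, $\kappa_2$ | = | fuel sensitivities of the two switches |
| $\xi$, $\mathcal X$ | = | an instance and a compact set of regular instances |
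| $\rho_1$, $\rho_2$, $\rho$ | = | thrust bounds and their difference $\rho_2-\rho_1$ |
| $\Vert\cdot\Vert_j$, $\mathrm{dist}_2$ | = | norm in $L^j[0,1]$ and distance in $L^2[0,1]$ |

## I. Introduction

In this paper we ask how far the powered descent algorithm of Açıkmeşe and Ploen [1] can be improved by a better choice of basis functions. That algorithm relaxes the thrust constraint, writes the acceleration and a slack variable as combinations of $M$ prescribed scalar functions, and solves a cone program for the coefficients. The number $M$ governs the onboard workload. The simulations in [1] use a uniform zero-order hold. Remark 7 there suggests that Chebyshev polynomials would allow far fewer coefficients, and the analysis of the approximation error is left aside.

Polynomial discretizations have since been developed for convex descent guidance [2]; see [3] for a survey of the wider field. Recent theory treats the validity of the relaxation under a hold [4] and the enforcement of constraints between nodes [5]. The max-min-max structure of the continuous problem is analyzed in [6]. For linear systems with bang-bang optima, piecewise constant controls have known error estimates, of second order for reachable sets [7,8]. Higher order is possible if the control is recovered nonlinearly from its moments [9]. Sampling grids fitted to a single optimal control are studied in [10]. Each of these discretization results concerns a particular class of schemes. We know of no earlier comparison of all bases for the descent problem.

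The closest mathematical work is the theory of $n$-widths [11], where spline spaces are shown to be optimal in the worst case for classes of functions with a bounded derivative. That theory suggests the exponent of our lower bound, and we use its method of testing against functions orthogonal to a subspace. The extremal role of threshold quantizers [12] is related in spirit. Our main lemma goes beyond a worst-case statement: every subspace determines one mesh, and the hold on that mesh does at least as well as the subspace at every switching time simultaneously.

We transfer this lemma to the landing problem with a given time of flight and exact thrust bounds. For the regular max-min-max instances of Definition 1, we obtain the following as $M\to\infty$.

1) Any basis can be replaced by a hold with a few added polynomials, at an arbitrarily small relative increase in dimension and a fuel cost of $o(M^{-2})$ (Theorem 1).

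2) Every basis loses an amount of order at least $M^{-2}$ on most initial states of a compact set. On product families the best worst-case constant is given by a mesh density problem (Corollary 2).

3) Chebyshev polynomials lose $\frac{\pi^2}{3}M^{-2}\sum_i\kappa_is_i(1-s_i)$ to leading order. One explicit supplemented hold loses at most $3/8$ of this on every regular instance (Theorem 2).

4) The plain uniform hold loses an amount of exact order $M^{-1}$ (Theorem 3).

In this setting, therefore, Chebyshev polynomials do reduce the $N$ functions of the uniform hold to order $\sqrt N$. No basis achieves a smaller order in the worst case, and Chebyshev polynomials do not achieve the best constant.

Section II states the problem, and Sec. III proves the mesh lemma. Section IV relates fuel to the sharpness of the switches. Section V contains the main theorem, Sec. VI treats the two bases named in [1], and Sec. VII concludes.

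## II. Problem Formulation

We scale the time of flight $t_f$ to one. This replaces $(\dot r_0,g,\rho_1,\rho_2,\alpha)$ by $(t_f\dot r_0,t_f^2g,t_f^2\rho_1,t_f^2\rho_2,\alpha/t_f)$ and leaves the fuel unchanged. An *instance* is a list $\xi=(r_0,\dot r_0,g,\rho_1,\rho_2,\alpha,m_{\rm wet})$ with $0<\rho_1<\rho_2$ and $0<\alpha\rho_2<m_{\rm wet}$. Its last five entries are the *vehicle data*. Let $\mathcal C\subset\mathbb R^3$ be a fixed glide slope cone with apex at the target, or the half-space above the ground. The relaxed problem of [1] then reads as follows.

*Problem 1:* Minimize the fuel $m_{\rm wet}-m(1)$ subject to

$$\ddot r=u+g,\qquad \dot m=-\alpha\sigma m,\qquad (r,\dot r,m)(0)=(r_0,\dot r_0,m_{\rm wet}) \tag{1}$$

$$\|u\|\le\sigma,\qquad \rho_1\le\Gamma\triangleq\sigma m\le\rho_2\qquad\text{a.e. on }[0,1] \tag{2}$$

$$r(1)=\dot r(1)=0 \tag{3}$$

and $r(t)\in\mathcal C$ for all $t$. □

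*Problem 2:* Given a subspace $V\subset L^2[0,1]$, solve Problem 1 with $\sigma$ and the three components of $u$ restricted to $V$. □

The *loss* $\Delta_V(\xi)$ is the infimum in Problem 2 minus that in Problem 1. It is infinite if Problem 2 is infeasible.

*Remark 1:* The loss isolates the effect of the basis. The Taylor approximation of the thrust bounds in [1] only shrinks the feasible set, by Lemma 2 there. Our lower bounds therefore persist under it, whereas our upper bounds refer to the exact constraints (2). We do not consider controls that violate (2) between nodes. □

*Definition 1:* Let $0<s_1<s_2<1$, and let $p(t)=p_0+tp_1$ with $p_0,p_1\in\mathbb R^3$ linearly independent. Let $\Gamma^*=\rho_1$ on $(s_1,s_2)$ and $\Gamma^*=\rho_2$ elsewhere, and put

$$q=\|p\|,\quad n=\frac pq,\quad m^*(t)=m_{\rm wet}-\alpha\int_0^t\Gamma^*,\quad \sigma^*=\frac{\Gamma^*}{m^*},\quad u^*=\sigma^*n,\quad S(t)=\int_{s_1}^t\frac{\dot q}{m^*}$$

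An instance is *regular* if $s_1,s_2,p$ can be chosen so that 1) the trajectory $r^*$ produced by $u^*$ satisfies (3); 2) $S(s_2)=0$; and 3) the vector $u^*(1)+g$ and all $r^*(t)$ with $t<1$ lie in the interior of $\mathcal C$. □

Conditions 1 and 2 are the usual primer vector conditions [13] for a max-min-max extremal. Because $\ddot q>0$, condition 2 forces $\dot q$ to have a simple zero $t_0\in(s_1,s_2)$. Thus $S$ has simple zeros at $s_1$ and $s_2$, is negative between them, and is positive elsewhere. We scale $p$ so that

$$\frac{q(1)}{m^*(1)}-S(1)=\alpha \tag{4}$$

This is possible because the left side equals $q(s_2)/m^*(s_2)+\alpha\rho_2\int_{s_2}^1q/m^{*2}>0$. Finally, set

$$\kappa_i=\rho\,|\dot S(s_i)|>0,\qquad i=1,2$$

## III. Mesh Determined by a Subspace

A *mesh* is a finite set $\Pi\subset[0,1]$ containing $0$ and $1$. Its *cells* are the intervals between consecutive points. For $\chi\in L^2[0,1]$ and $s\in[0,1]$, define

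$$L_\chi(s)=\int_0^1|t-s|\,|\chi(t)-H_s(t)|\,\mathrm dt$$

This is the cost of flying $\chi$ in place of a sharp switch at $s$ when the switching function has unit slope. The following lemma is the main technical result.

*Lemma 1:* Let $U\subset L^2[0,1]$ be a subspace of dimension $j$ that contains the constants, and let $k\ge1$ be an integer. There is a mesh $\Pi$ with at most $j+k-1$ cells such that, for all $s\in[0,1]$ and all $\chi\in L^2[0,1]$,

$$\operatorname{dist}(s,\Pi)\le\sqrt{2L_\chi(s)}+\frac{2}{\sqrt{3k}}\operatorname{dist}_2(\chi,U) \tag{5}$$

*Proof:* Call an interval $[s-R,s+R]\subset[0,1]$ *resolved* if $R$ exceeds the right side of (5) for some $\chi$. We first show that there are no $N=j+k-1$ pairwise disjoint resolved intervals.

Suppose there are, with centers $c_1<\dots<c_N$, radii $R_i$, and associated functions $\chi_i$. Let $W(t)=|t-c_i|/R_i$ on the $i$th interval and $W=0$ off the intervals. Since $W\le1$,

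$$W(t)\le|t-c_i|/R_i\qquad\text{for all }t\text{ and all }i \tag{6}$$

Put $c_0=0$, $c_{N+1}=1$, and $R_0=R_{N+1}=0$. For $z\in\mathbb R^N$, with $z_0=z_{N+1}=0$, define

$$\psi_z(t)=\frac{R_iz_i-R_{i+1}z_{i+1}}{R_i+R_{i+1}}\,W(t),\qquad c_i<t<c_{i+1},\quad i=0,\dots,N$$

On $(c_i,c_{i+1})$ the integrals of $W$ and $W^2$ are $(R_i+R_{i+1})/2$ and $(R_i+R_{i+1})/3$. Telescoping and the Cauchy–Schwarz inequality give

$$\int_{c_i}^1\psi_z=\frac{R_iz_i}{2},\qquad |\psi_z|\le W\max_i|z_i|,\qquad \|\psi_z\|_2^2\le\frac23\sum_iR_iz_i^2 \tag{7}$$

Taking $i=0$ shows that $\psi_z$ is orthogonal to the constants. Hence the space $Y=\{z:\psi_z\perp U\}$ has dimension at least $N-(j-1)=k$.

Choose $k$ vectors of $Y$ that are orthonormal for the inner product $\sum R_iz_iz_i'$. Let $v_i\in\mathbb R^k$ list their $i$th coordinates. Then $\sum R_i\|v_i\|^2=k$ and $\sum R_i\le1/2$, so the longest of these vectors, $v_l$, has $\|v_l\|^2\ge2k$. The vector with coordinates $z_i=v_i^Tv_l/\|v_l\|^2$ belongs to $Y$ and satisfies

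$$z_l=1=\max_i|z_i|,\qquad \sum_iR_iz_i^2=\|v_l\|^{-2}\le\frac1{2k}$$

By (6) and (7),

$$\frac{R_l}{2}=\int\psi_z(H_{c_l}-\chi_l)+\int\psi_z\chi_l\le\frac{L_{\chi_l}(c_l)}{R_l}+\frac{\operatorname{dist}_2(\chi_l,U)}{\sqrt{3k}}$$

For $a,b\ge0$, the inequality $R^2\le a^2+bR$ implies $R\le a+b$. Thus $R_l$ does not exceed the right side of (5) for $\chi_l$, which is a contradiction.

We finish with the standard greedy piercing of intervals. Take the infimum of the right endpoints of all resolved intervals as a mesh point. Discard the intervals that contain it, and repeat with the others, which lie strictly to its right. If $N$ rounds were possible, we could select one interval from each round, working backward, so that they are disjoint. Hence at most $N-1$ points meet all resolved intervals.

Add $0$ and $1$ to obtain $\Pi$. If (5) failed, a radius strictly between its two sides would give a resolved interval that misses $\Pi$. □

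A *transition* is a measurable function $\chi:[0,1]\to[0,1]$. For a transition, $L_\chi(s)=\int(t-s)(H_s-\chi)\,\mathrm dt$ is a quadratic in $s$:

$$L_\chi(s)=\tfrac12\left[(s-\tau)^2+w\right],\qquad \tau=1-\int_0^1\chi,\qquad w=2L_\chi(\tau) \tag{8}$$

We call $\tau$ the *center* and $w$ the *blur* of $\chi$. If $\tau$ lies in the cell $[a,b]$, the cellwise average of $H_\tau$ has center $\tau$ and blur

$$B_\Pi(\tau)=(\tau-a)(b-\tau)=\left(\frac{b-a}2\right)^2-\left(\frac{a+b}2-\tau\right)^2 \tag{9}$$

We set $B_\Pi=0$ outside $[0,1]$. Lemma 1 has an exact consequence for the double integrator.

*Corollary 1:* Let $U\subset L^2[0,1]$ have dimension $M$ and contain the constants. There is a mesh with at most $M$ cells with the following property. Every state of $\ddot r=\chi$ that is reachable at time $1$ with $\chi\in U$ and $0\le\chi\le1$ is reachable, from the same initial state and under the same bounds, with a control that is constant on each cell.

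*Proof:* Take $k=1$ in Lemma 1. For a transition $\chi\in U$, apply (5) at the midpoint of the cell containing its center. By (8) and (9), $w\ge B_\Pi(\tau)$. Equivalently, the cellwise average of $H_\tau$ has the same integral as $\chi$ and a first moment at least as large.

The same argument for $1-\chi$ gives a cellwise constant transition with the same integral as $\chi$ and a first moment no larger. A convex combination of the two matches both moments, and these determine the final state. □

## IV. Fuel Cost of Blurred Switches

Fix a regular instance. For a control satisfying (1) and (2), define

$$d=m^*-m,\qquad \eta=u-\sigma n,\qquad A=\int_0^1|S|\,|\Gamma-\Gamma^*|,\qquad D=\int_0^1q\,(\sigma-n^Tu)$$

Then $\dot d=\alpha(\Gamma-\Gamma^*)$. With $\Lambda(t,v)=-\ln[1-v/m^*(t)]$, we also have $\alpha\int_0^t(\sigma-\sigma^*)=\Lambda(t,d(t))$.

Let $\mathcal A$ be the six-dimensional space of affine maps $\lambda:[0,1]\to\mathbb R^3$. The terminal conditions (3) hold exactly when $\mathcal R(\lambda)=\int\lambda^T(u-u^*)$ vanishes on $\mathcal A$. Integration by parts gives

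$$\mathcal R(\lambda)=\int_0^1\lambda^T\eta+\frac1\alpha\left[(\lambda^Tn)(1)\,\Lambda(1,d(1))-\int_0^1(\lambda^Tn)'\,\Lambda(t,d)\,\mathrm dt\right] \tag{10}$$

### A. Expansion of the Fuel

The next lemma is a global form, for this problem, of the second-order growth estimates familiar in bang-bang control [14]. The letters $c$ and $C$ denote positive constants.

*Lemma 2:* Let a control satisfy (1–3). Put $\Delta=d(1)$, which is its excess fuel, and $x=d(t_0)/(\alpha\rho)$. Let $\bar d$ equal $0$, $\alpha\rho x$, and $\Delta$ on the three arcs of $\Gamma^*$. Then

$$c(A+D)\le\Delta\le C(A+D) \tag{11}$$

$$\|\Gamma-\Gamma^*\|_1+\|d\|_\infty+\|\eta\|_2\le C\Delta^{1/2},\qquad \|d-\bar d\|_1\le C\Delta^{3/4} \tag{12}$$

$$\Delta=A+D+\tfrac12\gamma x^2+O(\Delta^{3/2}),\qquad \gamma=\alpha^2\rho^2\rho_1\int_{s_1}^{s_2}\frac{|S|}{m^{*2}} \tag{13}$$

In particular, $(u^*,\sigma^*)$ is the unique solution of Problem 1.

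*Proof:* The function $d$ is nonincreasing on the outer arcs and nondecreasing on the middle arc, and $d(0)=0$. Therefore $\dot q\,(d-\bar d)\ge0$ everywhere. Integrating by parts on each arc, we get

$$\int_0^1\frac{\dot q}{m^*}(d-\bar d)=-\int_0^1S\dot d=\alpha A \tag{14}$$

By (10), the equation $\mathcal R(p)=0$ can be written as

$$\Phi(\Delta)=\int_0^1\dot q\,[\Lambda(t,d)-\Lambda(t,\bar d)]\,\mathrm dt+G(\alpha\rho x)+\alpha D \tag{15}$$

where

$$\Phi(v)=q(1)\Lambda(1,v)-\int_{s_2}^1\dot q\,\Lambda(t,v)\,\mathrm dt,\qquad G(v)=\int_{s_1}^{s_2}\dot q\,\Lambda(t,v)\,\mathrm dt$$

On the middle arc $m^*-\bar d=m(t_0)-\alpha\rho_1(t-t_0)$, and on the last arc $m^*-\bar d=m(1)+\alpha\rho_2(1-t)$. Hence $m^*$, $m^*-d$, and $m^*-\bar d$ all lie in $[m_{\rm wet}-\alpha\rho_2,\,2m_{\rm wet}]$. The logarithms are thus defined, and $\partial\Lambda/\partial v=1/(m^*-v)$ lies between positive constants on the ranges used.

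We have $\Phi(0)=G(0)=0$, and integration by parts yields

$$\Phi'(v)=\frac{q(s_2)}{m^*(s_2)-v}+\int_{s_2}^1\frac{\alpha\rho_2\,q}{(m^*-v)^2},\qquad G'(v)=\alpha\rho_1v\int_{s_1}^{s_2}\frac{|S|}{(m^*-v)^2}$$

So $\Phi'$ lies between positive constants and $G\ge0$. Moreover, $\Phi'(0)=\alpha$ by (4). By (14), the integral in (15) is at least $cA$. This proves the first inequality in (11).

Since $|S|\ge c\operatorname{dist}(t,\{s_1,s_2\})$, splitting the integral at distance $A^{1/2}$ from the switches gives $\|\Gamma-\Gamma^*\|_1\le CA^{1/2}$. The same bound follows for $\|d\|_\infty$. Since $|\dot q|\ge c|t-t_0|$, splitting at distance $A^{1/4}$ from $t_0$ and using (14) gives $\|d-\bar d\|_1\le CA^{3/4}$. Also, $\|u\|\le\sigma$ implies

$$\|\eta\|^2\le2\sigma(\sigma-n^Tu) \tag{16}$$

which completes (12).

Between $d$ and $\bar d$ we now have $\partial\Lambda/\partial v=[1+O(A^{1/2})]/m^*$. The right side of (15) is therefore $\alpha(A+D+\gamma x^2/2)+O(A^{3/2})$, and the left side is $\alpha\Delta+O(\Delta^2)$. This gives (13). Together with $x^2\le CA$ and $\Phi'\ge c$, it also gives the second inequality in (11).

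Finally, $\Delta=0$ forces $\Gamma=\Gamma^*$ and $\eta=0$. □

*Lemma 3:* The regular instances form an open set. It is parametrized by a smooth homeomorphism whose arguments are the vehicle data, $s_1$, $s_2$, and a four-dimensional steering parameter $\omega$. Regular instances exist for all vehicle data with $g$ pointing downward and $\rho_2>m_{\rm wet}\|g\|$.

*Proof:* Up to a positive factor, $p=e_1+\nu(t-t_0)e_2$ with $e_1,e_2$ orthonormal and $\nu>0$. Put $\omega=(e_1,e_2,\nu)$. As a function of $t_0$, the integral $\int_{s_1}^{s_2}\dot q/m^*$ has a negative derivative and changes sign on $[s_1,s_2]$. Condition 2 of Definition 1 thus determines $t_0$ smoothly. Backward integration from (3) then determines $(r_0,\dot r_0)$ smoothly.

Condition 3 says that $r^*(t)/(1-t)^2$, extended continuously to $t=1$, stays in the interior of $\mathcal C$. This is an open condition on the parameters. The map from parameters to instances is injective, because the optimal control is unique and determines $s_1,s_2,\omega$. The dimensions agree, so the map is a homeomorphism onto an open set by invariance of domain.

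For the last claim, take $e_1$ upward and let $\nu\to0$ and $s_2\to s_1$. Then $r^*(t)/(1-t)^2$ converges uniformly to a nonvanishing upward vector function, so condition 3 eventually holds. □

From now on $\mathcal X$ is a compact set of regular instances, $h=1/M$, and $K=\lceil M^{4/5}\rceil$. By Lemma 3, the constants in Lemma 2 are uniform on $\mathcal X$. The symbols $O$ and $o$ refer to $M\to\infty$ and are uniform in $\xi\in\mathcal X$, in the control, and in $V$. They may depend on the bounds in the hypotheses.

We use Jackson's theorem [15]: if $f^{(j-1)}$ is Lipschitz and $K>j$, the uniform distance from $f$ to $\mathcal P_K$ is at most $C_jK^{-j}\|f^{(j)}\|_\infty$. The truncated Chebyshev series attains this bound up to a factor $O(\log K)$.

### B. Nearly Optimal Controls

For $\lambda,\zeta\in\mathcal A$, write $\lambda_\perp=\lambda-(n^T\lambda)n$ and define

$$Q(\lambda,\zeta)=\int_0^1\frac{\sigma^*}{q}\lambda_\perp^T\zeta_\perp,\qquad \ell_1(\lambda)=\rho\int_{s_1}^{s_2}\frac{(\lambda^Tn)'}{m^*},\qquad \ell_2(\lambda)=\rho\,\frac{(\lambda^Tn)(1)}{m^*(1)}-\rho\int_{s_2}^1\frac{(\lambda^Tn)'}{m^*}$$

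Then $\ell_1(p)=0$ and $\ell_2(p)=\alpha\rho$. If $Q(\lambda,\lambda)=0$, then $\lambda=f(t)p$ with both $f$ and $tf$ affine, so $f$ is constant. Hence $Q$ is positive definite on the $L^2$ orthogonal complement $\mathcal A_0$ of $p$ in $\mathcal A$. There is thus a unique $\lambda_0\in\mathcal A_0$ with $Q(\lambda_0,\cdot)=\ell_1$. Put

$$\beta=\kappa_1+\kappa_2+\gamma+Q(\lambda_0,\lambda_0)$$

We will use the following linearization of (10). Suppose that $\|d\|_\infty=O(h)$ and $d(1)=\alpha\rho y+o(h)$. Suppose also that $d$ is within $o(h)$ in $L^1$ of the function equal to $0$, $\alpha\rho x$, $\alpha\rho y$ on the three arcs. Since $\Lambda(t,d)=d/m^*+O(h^2)$, for bounded $\lambda$ we obtain

$$\mathcal R(\lambda)=\int_0^1\lambda^T\eta-x\ell_1(\lambda)+y\ell_2(\lambda)+o(h) \tag{17}$$

*Lemma 4:* Let a control satisfy (1–3) with $\Delta=O(h^2)$, and let the components of $u$ lie in $V$. Then $x=O(h)$, and there are transitions $\chi_1,\chi_2$ with centers $\tau_i=s_i+x+O(h^{3/2})$ and blurs $w_i=O(h^2)$ such that

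$$\Delta\ge\tfrac12\left(\beta x^2+\kappa_1w_1+\kappa_2w_2\right)-o(h^2) \tag{18}$$

$$\operatorname{dist}_2(\chi_i,V+\mathcal P_K)=O(h^{3/4}) \tag{19}$$

*Proof:* The bound on $x$ follows from (12). Let $J_i=[s_i-h^{1/2},s_i+h^{1/2}]$. Define $\chi_1=(\rho_2-\Gamma)/\rho$ on $J_1$, $\chi_2=(\Gamma-\rho_1)/\rho$ on $J_2$, and $\chi_i=H_{s_i}$ off $J_i$. Then

$$\Gamma-\Gamma^*=\rho(H_{s_1}-\chi_1)-\rho(H_{s_2}-\chi_2)+\Gamma_{\rm out} \tag{20}$$

where $\Gamma_{\rm out}$ is bounded, vanishes on $J_1\cup J_2$, and has $L^1$ norm at most $CAh^{-1/2}=O(h^{3/2})$.

Integrating (20) over $[0,t_0]$ and over $[t_0,1]$ gives the stated centers. On $J_i$ we have $\rho|S|\ge(1-Ch^{1/2})\kappa_i|t-s_i|$. By (8), it follows that $w_i=O(h^2)$ and

$$A\ge\tfrac12\sum_i\kappa_i(x^2+w_i)-o(h^2)$$

By (12), Eq. (17) applies with $y=0$. Since $\mathcal R=0$ and $\int|n^T\eta|\le CD$, it gives $\int\lambda_{0\perp}^T\eta=xQ(\lambda_0,\lambda_0)+o(h)$. Using (16), completing a square, and noting that $\|\sigma-\sigma^*\|_1=O(h)$, we find

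$$D\ge\int\frac{q\|\eta\|^2}{2\sigma}\ge x\int\lambda_{0\perp}^T\eta-\frac{x^2}2\int\frac\sigma q\|\lambda_{0\perp}\|^2=\frac{x^2}2Q(\lambda_0,\lambda_0)+o(h^2)$$

These two bounds and (13) prove (18).

To prove (19) for $i=1$, we choose a component of $u$ that does not see the second switch. Let $e$ be a unit vector in the plane of $p_0,p_1$ that is orthogonal to $n(s_2)$, and put $f=e^Tn/m^*$. Then $f(s_2)=0$. Also $|f(s_1)|\ge c$, because $p(s_1)$ and $p(s_2)$ are independent.

By (12), $\|e^Tu-f\Gamma\|_2=O(h)$. By (20), the function

$$f\,(\Gamma-\Gamma^*)-\rho f(s_1)(H_{s_1}-\chi_1)$$

is $O(h^{1/2})$ on $J_1\cup J_2$ and equals $f\Gamma_{\rm out}$ elsewhere. Its $L^2$ norm is therefore $O(h^{3/4})$. Up to an $L^2$ error of that size,

$$\rho f(s_1)\chi_1=\left[f\Gamma^*+\rho f(s_1)H_{s_1}\right]-e^Tu$$

The bracket has no jump at either switch, so it is Lipschitz. It is thus within $O(1/K)=O(h^{4/5})$ of $\mathcal P_K$. Since $e^Tu\in V$, (19) follows for $i=1$. The case $i=2$ is the same with the switches exchanged and the sign of the jump reversed. □

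### C. Construction of Feasible Controls

The next lemma shows that the right side of (18) can be attained. Let $I\subset(0,1)$ be a compact interval whose interior contains all switching times of $\mathcal X$, and put $\delta=M^{-3/4}$.

*Lemma 5:* Suppose that $V$ contains $\mathcal P_K$ and a family of transitions $\chi^\tau$, $\tau\in I$, continuous in $L^1$, such that

1) $\chi^\tau(t)-H_\tau(t)=O(M^{-4})$ for $|t-\tau|\ge\delta/2$;

2) $\chi^\tau$ has center $\tau+o(h)$ and blur $w(\tau)+o(h^2)$, where $w=O(h^2)$ has Lipschitz constant $O(h)$.

Then, for every $x=O(h)$,

$$\Delta_V\le\tfrac12\left[\beta x^2+\kappa_1w(s_1+x)+\kappa_2w(s_2+x)\right]+o(h^2) \tag{21}$$

*Proof:* We build a control from a parameter $\theta=(y,\zeta)\in\mathbb R\times\mathcal A_0$ with $\|\theta\|\le h$, and then choose $\theta$ to satisfy (3).

*Step 1: A control with margins.* Let $\chi_1=\chi^{s_1+x}$ and $\chi_2=\chi^{s_2+x-y}$. Let $\hat\chi_i$ equal $\chi_i$ for $|t-s_i|\le\delta$ and $H_{s_i}$ elsewhere. Let $n_\theta$ be the direction of $p+x\lambda_0+\zeta$.

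Choose smooth cutoffs $\phi_i$ with values in $[0,1]$, equal to $1$ within $2\delta$ of $s_i$ and to $0$ beyond $3\delta$. Choose a smooth margin $\mu$ with values in $[M^{-3},M^{-2/3}]$. It takes the larger value within $3\delta$ of a switch and the smaller value beyond $4\delta$ of both. The $j$th derivatives of these functions can be taken to be $O(\delta^{-j})$. With $\phi=\phi_1+\phi_2$, define

$$\hat\Gamma=\rho_2-\mu-(\rho-2\mu)(\hat\chi_1-\hat\chi_2)\in[\rho_1+\mu,\ \rho_2-\mu]$$

$$\hat\sigma=\hat\Gamma\left[\frac{1-\phi}{\hat m}+\sum_i\frac{\phi_i}{m^*(s_i)}\right],\qquad \hat u=(1-M^{-3})\,\hat\sigma\left[(1-\phi)n_\theta+\sum_i\phi_i\,n(s_i)\right]$$

Here $\hat m(0)=m_{\rm wet}$ and $\dot{\hat m}=-\alpha\hat\sigma\hat m$, which is a linear differential equation for $\hat m$.

Since $L_{\chi_i}(s_i)=O(h^2)$, we have $\|\hat\Gamma-\Gamma^*\|_1=O(h)$. Gronwall's inequality gives $\hat m=m^*+O(h)$. Thus $\hat\sigma\hat m=\hat\Gamma$ where $\phi=0$, and $\hat\sigma\hat m=\hat\Gamma+O(\delta)$ elsewhere. Because $\delta=o(M^{-2/3})$, every inequality in (2) holds with a margin of at least $cM^{-3}$.

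*Step 2: Passage to $V$.* Within $2\delta$ of $s_i$, the pair $(\hat u,\hat\sigma)$ is a constant plus $a_i\hat\chi_i$, for a bounded constant $a_i\in\mathbb R^4$. The remainder

$$P=(\hat u,\hat\sigma)-a_1\hat\chi_1-a_2\hat\chi_2$$

is therefore constant on each of these two windows. Beyond distance $\delta$ from the switches the $\hat\chi_i$ are locally constant. Differentiating the equation for $\hat m$ there shows that $P$ is smooth on $[0,1]$, with $\|P^{(j)}\|_\infty=O(\delta^{-j})$.

Since $K\delta\ge M^{1/20}$, Jackson's theorem with a large fixed $j$ shows that the Chebyshev truncation $P_K$ of $P$, of degree less than $K$, has error $O(M^{-4})$. Set

$$(u,\sigma)=P_K+a_1\chi_1+a_2\chi_2$$

This control has components in $V$ and is continuous in $\theta$ in the $L^1$ norm. It differs from $(\hat u,\hat\sigma)$ by $O(M^{-4})$ uniformly, and its mass differs from $\hat m$ by the same order. Hence it satisfies (2).

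*Step 3: Terminal conditions.* By construction,

$$\Gamma-\Gamma^*=\rho(H_{s_1}-\hat\chi_1)-\rho(H_{s_2}-\hat\chi_2)+O(\mu) \tag{22}$$

and $\|\mu\|_1=o(h)$. The hypotheses of (17) follow by integration.

Within $4\delta$ of the switches, $\eta=O(\delta)$. Elsewhere $\sigma=\sigma^*+O(h)$ and $\eta=\sigma^*(x\lambda_0+\zeta)_\perp/q+O(h^2)$. Since $\delta^2=o(h)$ and $Q(\lambda_0,\cdot)=\ell_1$, Eq. (17) becomes

$$\mathcal R=T\theta+o(h),\qquad T\theta\triangleq y\ell_2+Q(\zeta,\cdot) \tag{23}$$

If $T\theta=0$, evaluation at $p$ gives $y=0$, and evaluation at $\zeta$ then gives $\zeta=0$. So $T$ is an isomorphism of six-dimensional spaces. The continuous map $\theta\mapsto\theta-T^{-1}\mathcal R$ sends the ball of radius $h$ into a ball of radius $o(h)$. Brouwer's theorem provides $\theta=o(h)$ with $\mathcal R=0$.

*Step 4: Glide slope.* For this $\theta$,

$$r(t)-r^*(t)=\int_t^1(t'-t)\,[u(t')-u^*(t')]\,\mathrm dt'$$

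The difference $u-u^*$ is $O(h)$ in $L^1$, and is $O(h)$ uniformly near $t=1$. Hence $\|r-r^*\|\le Ch(1-t)^2$. Condition 3 of Definition 1 now gives $r(t)\in\mathcal C$ for large $M$.

*Step 5: Fuel.* We have $\int|S|\mu=O(M^{-13/6})$. By (8) and (22),

$$A=\tfrac12\sum_i\kappa_i\left[x^2+w(s_i+x)\right]+o(h^2)$$

Within $4\delta$ of the switches, $\sigma-n^Tu=O(\delta^2)$, which contributes $O(M^{-9/4})$ to $D$. Elsewhere,

$$\sigma-n^Tu=\frac{\sigma^*\|(x\lambda_0+\zeta)_\perp\|^2}{2q^2}+O(h^3)$$

Thus $D=x^2Q(\lambda_0,\lambda_0)/2+o(h^2)$. Finally, $d(t_0)=\alpha\rho x+o(h)$. Equations (11) and (13) give (21). □

## V. Optimal Basis Functions

The *supplemented hold* $Z_\Pi$ is the sum of $\mathcal P_K$ and the space of functions that are constant on each cell of $\Pi$. Define

$$E_\Pi(\xi)=\tfrac12\min_{x\in\mathbb R}\left[\beta x^2+\kappa_1B_\Pi(s_1+x)+\kappa_2B_\Pi(s_2+x)\right]$$

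The variable $x$ translates the minimum thrust arc. If $h_i$ is the length of a cell containing $s_i$, then

$$\tfrac12\sum_i\kappa_i\operatorname{dist}(s_i,\Pi)^2\le E_\Pi\le\tfrac18\sum_i\kappa_ih_i^2 \tag{24}$$

The upper bound comes from $x=0$. For the lower bound, use $\beta\ge\kappa_1+\kappa_2$ and $(\tau-s)^2+B_\Pi(\tau)\ge\operatorname{dist}(s,\Pi)^2$. The last inequality is clear for $\tau\notin[0,1]$, and holds on each cell because its left side is affine in $\tau$ there.

*Theorem 1:* Let $\mathcal X$ be a compact set of regular instances, and let $\varepsilon>0$.

1) For meshes whose cells have length $O(1/M)$, we have $\Delta_{Z_\Pi}\le E_\Pi+o(M^{-2})$ on $\mathcal X$.

2) For all large $M$ and every subspace $V\subset L^2[0,1]$ of dimension at most $M$, there is a mesh $\Pi$ with cells of length at most $2/(\varepsilon M)$ and with $\dim Z_\Pi\le(1+\varepsilon)M$, such that $\Delta_V\ge E_\Pi-o(M^{-2})$ on $\mathcal X$. Consequently,

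$$\Delta_{Z_\Pi}(\xi)\le\Delta_V(\xi)+o(M^{-2})\qquad\text{for all }\xi\in\mathcal X \tag{25}$$

The mesh depends only on $V$, $M$, and $\varepsilon$. The error terms are uniform in $V$ and $\xi$.

*Proof:* For part 1, apply Lemma 5 with $\chi^\tau$ the cellwise average of $H_\tau$ and $w=B_\Pi$. The minimizing $x$ in $E_\Pi$ is $O(h)$ by (24).

For part 2, apply Lemma 1 to $U=V+\mathcal P_K$ with $k=K$. Add the points of the uniform mesh with $\lceil\varepsilon M/2\rceil$ cells, which preserves (5). For large $M$,

$$\dim Z_\Pi\le M+3K+\lceil\varepsilon M/2\rceil\le(1+\varepsilon)M$$

Since $E_\Pi=O(h^2)$, only feasible controls with $\Delta=O(h^2)$ need to be considered. Take the transitions $\chi_i$ of Lemma 4. Let $[a,b]$ be a cell containing $\tau_i$, and let $s$ be its midpoint. By (5), (8), and (19),

$$\frac{b-a}2\le\sqrt{(s-\tau_i)^2+w_i}+O(h^{3/4}K^{-1/2})$$

The last term is $O(h^{23/20})$ and the others are $O(h)$. Squaring and using (9), we get

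$$w_i\ge B_\Pi(\tau_i)-o(h^2)\ge B_\Pi(s_i+x)-o(h^2)$$

because $B_\Pi$ has Lipschitz constant $O(h)$. Substitution in (18) gives $\Delta\ge E_\Pi-o(h^2)$. □

*Remark 2:* The lower bound uses only that the components of $u$ lie in $V$. It therefore also covers the unrelaxed problem, in which $\sigma=\|u\|$. □

*Remark 3:* For a basis given in normalized time, $\mathcal X$ may contain a compact interval of flight times, provided the corresponding instances are regular. The comparison (25) then survives minimization of the fuel over that interval. □

*Corollary 2:* Fix the vehicle data, and regard $\mathcal X$ as a set of initial states.

1) There is a constant $C$ such that, for every $a>0$ and every sequence of subspaces with $\dim V_M\le M$,

$$\limsup_{M\to\infty}\ \operatorname{vol}\{\xi\in\mathcal X:\Delta_{V_M}(\xi)\le aM^{-2}\}\le C\sqrt a$$

2) Suppose that $\mathcal X$ is a product family, given in the parameters of Lemma 3 by $(s_1,s_2,\omega)\in I_1\times I_2\times\Omega$. Here $I_1,I_2$ are disjoint compact intervals of positive length, and $\Omega$ is compact and nonempty. Then

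$$\lim_{M\to\infty}M^2\inf_{\dim V\le M}\ \sup_{\mathcal X}\Delta_V=\frac18\inf_f\ \sup_{\mathcal X}\left[\frac{\kappa_1}{f(s_1)^2}+\frac{\kappa_2}{f(s_2)^2}\right]>0 \tag{26}$$

where $f$ ranges over positive step functions on $I_1\cup I_2$ with integral one.

*Proof:* For part 1, use Theorem 1 with $\varepsilon=1$. By (24), for large $M$ the inequality $\Delta_{V_M}\le ah^2$ places $s_1$ within $C\sqrt a\,h$ of one of at most $2M+1$ points. These values of $s_1$ have measure $O(\sqrt a)$. The parametrization of Lemma 3 has bounded Jacobian on compact sets, which gives the claim.

For the upper bound in part 2, fix $f$ and $\varepsilon\in(0,1)$. Divide each interval of constancy of $f$ into the fewest equal cells of length at most $1/[(1-\varepsilon)Mf]$. Add a uniform mesh with $\lceil\varepsilon M/2\rceil$ cells. Then $\dim Z_\Pi\le M$ for large $M$. Apply part 1 of Theorem 1 and (24), and let $\varepsilon\to0$.

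For the lower bound, fix $\varepsilon>0$ and split $I_1$ and $I_2$ into finitely many subintervals. Make them so short that, for fixed $\omega$, each $\kappa_i$ varies by a factor of at most $1+\varepsilon$ on each product of two subintervals. Given $V$, take $\Pi$ from Theorem 1. On each subinterval define $\tilde f$ so that $1/(M\tilde f)$ is the length of the longest cell contained in it. Counting cells gives $\int\tilde f\le1+\varepsilon+o(1)$.

Given $\xi\in\mathcal X$, move each $s_i$ to the midpoint of the longest cell in its subinterval. Theorem 1 and (24), applied to the new instance, give

$$M^2\sup_{\mathcal X}\Delta_V\ge\frac1{8(1+\varepsilon)}\sum_i\frac{\kappa_i(\xi)}{\tilde f(s_i)^2}-o(1)$$

Take the supremum over $\xi$, normalize $\tilde f$, and let $M\to\infty$ and then $\varepsilon\to0$. The constant is positive because every admissible $f$ is at most $1/|I_1|$ somewhere on $I_1$. □

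## VI. Examples: Chebyshev Polynomials and the Uniform Hold

### A. Chebyshev Polynomials

The first $M$ Chebyshev polynomials span $\mathcal P_M$. The constant in the next theorem comes from the Beurling–Selberg problem of one-sided bandlimited approximation of $|z|$, whose solution is known; see [16,17] and the references in [17].

*Theorem 2:* Uniformly on compact sets of regular instances,

$$\Delta_{\mathcal P_M}=\frac{\pi^2}{3M^2}\sum_{i=1}^2\kappa_is_i(1-s_i)+o(M^{-2}) \tag{27}$$

For the mesh with points $[1-\cos(j\pi/(M-K))]/2$, $j=0,\dots,M-K$, we have $\dim Z_\Pi\le M$ and

$$\Delta_{Z_\Pi}\le\left[\tfrac38+o(1)\right]\Delta_{\mathcal P_M} \tag{28}$$

*Proof:* Put $t=(1-\cos\vartheta)/2$, and let $\vartheta_\tau\in(0,\pi)$ correspond to $t=\tau$. Then $(\mathrm dt/\mathrm d\vartheta)^2=t(1-t)$, and $\mathcal P_M$ becomes the space of even trigonometric polynomials of degree less than $M$. By *spectrum* we mean the support of the Fourier transform in angular frequency. Fix an even Schwartz function $\varphi$ with $0\le\varphi\le1$, $\varphi(0)=1$, and spectrum in $[-1,1]$.

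*Upper bound.* We use Vaaler's function [16]

$$\mathcal H(z)=\frac{\sin^2\pi z}{\pi^2}\left[\sum_{j\ne0}\frac{\operatorname{sgn}j}{(z-j)^2}+\frac2z\right]$$

It is odd and entire of exponential type at most $2\pi$, and $|\mathcal H|\le1$ on $\mathbb R$. For $z>0$, the partial fraction expansion of $\pi^2/\sin^2\pi z$ gives

$$1-\mathcal H(z)=\frac{\sin^2\pi z}{\pi^2}\sum_{j\ge0}\frac1{(z+j)^2(z+j+1)^2}$$

Thus $|z|-z\mathcal H(z)$ is nonnegative, is $O(z^{-2})$ at infinity, and vanishes at the integers. At frequency $2\pi j\ne0$ its Fourier transform equals that of $|z|$, namely $-1/(2\pi^2j^2)$. Poisson summation shows that its integral is $1/6$. Therefore $X_0(z)=[1+\mathcal H(z/2\pi)]/2$ has values in $[0,1]$, spectrum in $[-1,1]$, and

$$\mathcal I(X_0)=\frac{\pi^2}3,\qquad\text{where }\ \mathcal I(X)\triangleq\int_{\mathbb R}|z|\,|X-H_0|\,\mathrm dz$$

To improve the decay, let $X_1(z)=\int_{-\infty}^z\varphi\big/\int_{\mathbb R}\varphi$ and form

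$$\varphi(z/R)X_0(z)+[1-\varphi(z/R)]X_1(z)$$

Its spectrum lies in $[-1-1/R,\,1+1/R]$. Its value of $\mathcal I$ tends to $\pi^2/3$ as $R\to\infty$, by dominated convergence. After a dilation we obtain $X:\mathbb R\to[0,1]$, with limits $0$ and $1$, such that $X'$ is an even Schwartz function with spectrum in $[-1,1]$ and $\mathcal I(X)$ is as close to $\pi^2/3$ as desired.

With $N=M-1$, convolve the periodic function $H_\tau(t(\vartheta))$ with $NX'(N\vartheta)$. The result lies in $\mathcal P_M$. For $\tau\in I$ it equals $X(N(\vartheta-\vartheta_\tau))+O(M^{-6})$ on $[0,\pi]$. Adding $M^{-5}$ and dividing by $1+2M^{-5}$ gives a transition $\chi^\tau$.

This family satisfies the hypotheses of Lemma 5. The tails decay faster than any power, the center is $\tau+O(h^2)$ because $X-H_0$ is odd, and a change of variables gives $w(\tau)=2\mathcal I(X)\tau(1-\tau)h^2$. Taking $x=0$ proves the upper bound in (27).

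*Lower bound.* Let $F_J(z)=1+2\sum_{j=1}^{J-1}(1-j/J)\cos jz\ge0$ be the Fejér kernel. For $\varepsilon>0$ and $R>1/\varepsilon$, put

$$\psi(z)=z\left[1-F_J((1+\varepsilon)z)\right]\varphi(z/R)$$

This is a Schwartz function whose spectrum avoids $[-1,1]$, and $\psi(z)/z\le1$. For $a>0$, two integrations by parts and the Riemann–Lebesgue lemma give

$$\int_0^\infty z\cos(az)\varphi(z/R)\,\mathrm dz\to-a^{-2}\qquad(R\to\infty)$$

Hence we can fix $J,\varepsilon,R$ so that $\int_0^\infty\psi$ is as close to $2\sum_{j\ge1}j^{-2}=\pi^2/3$ as desired.

Consider a feasible polynomial control with $\Delta=O(h^2)$. Let $\chi$ be one of the transitions of Lemma 4, with center $\tau$ and blur $w$. By (19), some $f\in\mathcal P_M$ has $\|\chi-f\|_2=O(h^{3/4})$. Expansion in Legendre polynomials gives $\|f\|_\infty\le M\|f\|_2=O(M)$.

Regard $\chi$ and $f$ as functions of $z\in\mathbb R$ through $\vartheta=\vartheta_\tau+z/M$. The spectrum of $f$ lies in $[-1,1]$, so $\int\psi f\,\mathrm dz=0$. The integral of $\psi(\chi-f)$ over $|z|\le M^{1/2}$ is $O(M^{1/2}h^{3/4})=o(1)$ by the Cauchy–Schwarz inequality. The rest is $o(1)$ by the decay of $\psi$. Thus $\int\psi\chi\,\mathrm dz=o(1)$.

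Since $z(H_0-\chi)\ge0$ for $|z|\le M^{1/2}$, we obtain

$$\int_0^\infty\psi\le\int_{|z|\le M^{1/2}}|z|\,|H_0-\chi|\,\mathrm dz+o(1)\le\frac{M^2w}{2\tau(1-\tau)}+o(1)$$

Therefore $w_i\ge[2\pi^2/3-o(1)]\,s_i(1-s_i)h^2$, and (18) completes the proof of (27).

Finally, in the stated mesh a cell containing $s_i$ has length $[1+o(1)]\,\pi h\sqrt{s_i(1-s_i)}$. Part 1 of Theorem 1 and (24) bound $\Delta_{Z_\Pi}$ by the right side of (27) with $\pi^2/8$ in place of $\pi^2/3$. This is (28). □

### B. Uniform Hold

Under a held acceleration, the thrust decreases within each cell as the mass falls, so it cannot remain on a bound. The next theorem shows that this costs a full order. Some supplement to the hold is thus necessary.

*Theorem 3:* Let $V$ be the space of functions constant on each of $M$ equal cells. Uniformly on compact sets of regular instances,

$$\Delta_V=\frac{\alpha}{2M}\int_0^1\frac{|S|\,\Gamma^{*2}}{m^*}\,\mathrm dt+o(M^{-1}) \tag{29}$$

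*Proof:* Inside a cell $[a,b]$ we have $\dot\Gamma=-\alpha\Gamma^2/m$. The bounds (2) imply

$$\rho_2-\Gamma(t)\ge\int_a^t\frac{\alpha\Gamma^2}m,\qquad \Gamma(t)-\rho_1\ge\int_t^b\frac{\alpha\Gamma^2}m \tag{30}$$

For the lower bound we may assume $\Delta=O(h)$. Then $\|\Gamma^2/m-\Gamma^{*2}/m^*\|_1=O(h^{1/2})$ by (12). Use the first inequality of (30) on cells within the outer arcs and the second on cells within the middle arc. Multiplying by $|S|$ and summing shows that $A$ is at least the right side of (29). By (13), so is $\Delta$.

For the upper bound, take $\theta=(y,\zeta)\in\mathbb R\times\mathcal A_0$ with $\|\theta\|\le h^{3/4}$, and proceed cell by cell. Let $\sigma^+=\rho_2/m(a)$. Let $\sigma^-$ be the constant near $\rho_1/m(a)$ that gives $\Gamma=\rho_1$ at the right end. For small $h$, every constant between them respects the thrust bounds. Let $\sigma$ be their convex combination in which $\sigma^-$ has as weight the fraction of the cell lying in $(s_1,s_2-y)$. Let $u$ have magnitude $\sigma$ and the direction of $(p+\zeta)(a)$.

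This control is continuous in $\theta$. Its thrust magnitude is within $O(h)$ in $L^1$ of the max-min-max profile with switches $s_1$ and $s_2-y$. Linearizing (10) gives

$$\mathcal R=T\theta+O(h+\|\theta\|^2)=T\theta+O(h)$$

As in Lemma 5, Brouwer's theorem gives $\theta=O(h)$ with $\mathcal R=0$, and Step 4 of that proof gives $r(t)\in\mathcal C$.

For this control, $D=O(h^2)$ and $x=O(h)$. The inequalities of (30) used above are equalities except on $O(1)$ cells next to the switches, where $|S|=O(h)$. Thus $A$ equals the right side of (29), and (11) and (13) finish the proof. □

## VII. Conclusions

For regular max-min-max landings with a given time of flight and exact thrust bounds, choosing a basis is asymptotically the same task as choosing a mesh. Every basis is matched, instance by instance, by a supplemented hold of nearly the same dimension. The best worst-case fuel loss has order $M^{-2}$, with the constant (26) on product families. Chebyshev polynomials attain this order, but asymptotically lose at least $8/3$ times as much as a supplemented hold.

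The following questions remain open:

1) Apart from Lemma 1 and Corollary 1, the comparisons are asymptotic. The supplement of size $M^{4/5}$ was chosen to simplify the proofs, and its best size for practical $M$ is unknown.

2) We have not treated profiles with fewer than three arcs, contact with the glide slope before touchdown, or thrust direction constraints.

3) Remark 3 extends the comparison (25) to a search over regular flight times, but we have not determined the analogue of (26) for that search.

4) The lower bounds concern a basis that is fixed before the initial state is known. They do not apply to meshes refined in flight or to nonlinear recovery of the control as in [9]. The limits of those methods for this problem require a separate analysis.

## References

[1] Açıkmeşe, B., and Ploen, S. R., "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, No. 5, 2007, pp. 1353–1366.

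[2] Sagliano, M., "Pseudospectral Convex Optimization for Powered Descent and Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 41, No. 2, 2018, pp. 320–334.

[3] Malyuta, D., Reynolds, T. P., Szmuk, M., Lew, T., Bonalli, R., Pavone, M., and Açıkmeşe, B., "Convex Optimization for Trajectory Generation," arXiv:2106.09125, 2021.

[4] Luo, D., Echigo, K., and Açıkmeşe, B., "Revisiting Lossless Convexification: Theoretical Guarantees for Discrete-Time Optimal Control Problems," arXiv:2410.09748, 2024.

[5] Upadhyay, V., Ganguly, S., and Chatterjee, D., "Exact Solutions to a Class of Constrained Optimal Control Problems via Lossless Convexification for Digital Control," arXiv:2607.12109, 2026.

[6] Leparoux, C., Hérissé, B., and Jean, F., "Structure of Optimal Control for Planetary Landing with Control and State Constraints," *ESAIM: Control, Optimisation and Calculus of Variations*, Vol. 28, 2022, Article 67.

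[7] Veliov, V. M., "Second-Order Discrete Approximation to Linear Differential Inclusions," *SIAM Journal on Numerical Analysis*, Vol. 29, No. 2, 1992, pp. 439–451.

[8] Veliov, V. M., "Error Analysis of Discrete Approximations to Bang-Bang Optimal Control Problems: The Linear Case," *Control and Cybernetics*, Vol. 34, No. 3, 2005, pp. 967–982.

[9] Pietrus, A., Scarinci, T., and Veliov, V. M., "High Order Discrete Approximations to Mayer's Problems for Linear Systems," *SIAM Journal on Control and Optimization*, Vol. 56, No. 1, 2018, pp. 102–119.

[10] "Asymptotically Optimal Sampling Grids for Bilinear Control Systems with Application to Open Quantum Systems," arXiv:2612.16753, 2026.

[11] Pinkus, A., *n-Widths in Approximation Theory*, Springer–Verlag, Berlin, 1985.

[12] Tsitsiklis, J. N., "Extremal Properties of Likelihood-Ratio Quantizers," *IEEE Transactions on Communications*, Vol. 41, No. 4, 1993, pp. 550–558.

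[13] Lawden, D. F., *Optimal Trajectories for Space Navigation*, Butterworths, London, 1963.

[14] Osmolovskii, N. P., and Maurer, H., *Applications to Regular and Bang-Bang Control*, SIAM, Philadelphia, PA, 2012.

[15] DeVore, R. A., and Lorentz, G. G., *Constructive Approximation*, Springer–Verlag, Berlin, 1993.

[16] Vaaler, J. D., "Some Extremal Functions in Fourier Analysis," *Bulletin of the American Mathematical Society*, Vol. 12, No. 2, 1985, pp. 183–216.

[17] Carneiro, E., Littmann, F., and Vaaler, J. D., "Gaussian Subordination for the Beurling–Selberg Extremal Problem," arXiv:1008.4969, 2010.
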